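\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bay}{\ensuremath{\mathscr{B}}}
\newcommand{\Adv}{\ensuremath{\mathscr{A}}}
\newcommand{\conv}{\operatorname{conv}}

\title{On the Price of Stealth in Private Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strong a secret prior must be for the \emph{exact} posterior of a Bayesian network to be differentially private. The stealthy Fourier mechanism of Zhang, Rubinstein and Dimitrakakis can be read as exact inference under a random prior worth $\Theta(k^2/\epsilon)$ records, for $k$ binary variables of bounded in-degree. We find the least possible strength for every such network, up to logarithmic factors. It is governed by the vector $\kappa$ of core numbers of the network's hypergraph of families. Within a factor $O(\sqrt{\ln k})$, it is $\|\kappa\|_2\sqrt{\ln(1/\delta)}/\epsilon$ for polynomially small $\delta$, and $\|\kappa\|_1/\epsilon$ for $\delta=0$ and small $\epsilon$. The norm $\|\kappa\|_2$ ranges from $\sqrt k$ for trees to $k^{1-1/(2d)}$ at in-degree $d$. The upper bound rests on a theorem that places an anisotropic Gaussian inside the marginal polytope. The lower bound covers every mechanism whose output can be explained by a small edit of the data.
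\end{abstract}

\section{Introduction}

A statistician \Bay{} fits a Bayesian network to sensitive records and hands the posterior to a third party \Adv{}. She can protect the records by perturbing the posterior's counts, but the result may be a posterior that no data could have produced. \citet{ZRD} therefore ask for \emph{stealth} as well as privacy. Adapting a device of \citet{Barak}, they perturb the Fourier coefficients of the contingency table, and then raise the zeroth coefficient until the table is very likely non-negative.

This mechanism has a purely Bayesian reading. The noise and the increment together form a non-negative table of pseudo-counts that is independent of the data. Such a table is a BDe prior \citep{HGC}, and its total mass is the prior's \emph{equivalent sample size}. In effect, \Bay{} draws a prior in secret and reports her exact posterior. On a network with $k$ nodes and bounded in-degree, this prior is worth $\Theta(k^2/\epsilon)$ records, and so it outweighs any smaller dataset.

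Our question is how weak the secret prior can be, and which feature of the graph decides this. The number of parameters turns out to be insufficient: \emph{two networks of the same size and maximum in-degree can need priors whose strengths differ by a power of $k$.}

\paragraph{Main Contributions.}
We characterise the least equivalent sample size in terms of core numbers, for every graph and all sufficiently small $\delta$ (Theorem~\ref{thm:main} and Table~\ref{tab:summary}). Our mechanism gives each Fourier coefficient a noise variance inversely proportional to a core number. The main step is to show that this noise, after little padding, is the moment vector of a true distribution (Theorem~\ref{thm:gauss}). We then prove a nearly matching lower bound. It holds even if \Bay{} may inspect the data first, and may delete records as well as add them.

\paragraph{Related Work.}
The closest results are the padding bounds of \citet{Barak} and \citet{ZRD}, which are quadratic in the number of Fourier coefficients. We know of no earlier study of the optimal padding. \citet{Xiao} and \citet{LNT} find optimal Gaussian noise for marginals, the latter through non-uniform variances in the Fourier basis, and \citet{NT} treat general $\ell_p$ error. These works optimise coordinate-wise errors and do not ask that the release come from a non-negative table. \citet{DNT} project onto a relaxation of the marginal polytope. Projecting onto the polytope itself gives a non-negative table, but that table need not be close to the data, and accurate private synthetic data is cryptographically hard to produce \citep{UV}.

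\citet{Mach} ask how strong a \emph{public} Dirichlet prior must be for \emph{samples} to be private. \citet{Sheffet} protects a second-moment matrix with Wishart noise, which amounts to appending random real-valued records.

For the graph without edges, our problem is that of one-way marginals in the $\ell_\infty$ norm. It was settled by \citet{HT}, \citet{SU} and \citet{DK}, and we lose a factor $\sqrt{\ln k}$ against these results. For all two-way marginals, our exponent $3/2$ agrees with that of private Gaussian covariance estimation in spectral norm \citep{KMS}. Our bounds handle arbitrary hypergraphs of bounded rank. We credit proof techniques where we use them.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Earlier padding} & \textbf{Optimum, $\delta=0$} & \textbf{Optimum, $\delta>0$}\\ \hline
Any network & $k^2/\epsilon$ & $k/\epsilon$ & $\|\kappa\|_2\sqrt{\ln(1/\delta)}/\epsilon$\\ \hline
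Trees, na\"ive Bayes & $k^2/\epsilon$ & $k/\epsilon$ & $\sqrt{k\ln(1/\delta)}/\epsilon$\\ \hline
Worst network of in-degree $d$ & $k^2/\epsilon$ & $k/\epsilon$ & $k^{1-1/(2d)}\sqrt{\ln(1/\delta)}/\epsilon$\\ \hline
All $r$-way marginals & $k^{2r}/\epsilon$ & $k^r/\epsilon$ & $k^{r-1/2}\sqrt{\ln(1/\delta)}/\epsilon$\\ \hline
\end{tabular}
\caption{Equivalent sample sizes for fixed $d$ and $r$. The optima are correct within $O(\sqrt{\ln k})$ in the ranges of Corollary~\ref{cor:main}.}
\label{tab:summary}
\end{table}

\section{Problem Setting}

\subsection{Networks and Secret Priors}

Consider a Bayesian network on variables $x_i\in\{-1,1\}$, $i\in[k]$, with $k\ge2$ and parent sets $\pi_i$ of size at most $d$. Put $r=d+1$. The \emph{family} of node $i$ is $\pi_i\cup\{i\}$. Let $H$ be the collection of non-empty subsets of families, and $m=|H|$, so that $k\le m\le2^rk$. Our theorems use only that $H$ contains all singletons and that its members have size at most $r$, which gives $m\le k^r$. Throughout, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line.

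Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\chi(x)=(\chi_S(x))_{S\in H}$. For a dataset $D$ of public size $n$, let $T(D)=\sum_{x\in D}\chi(x)$. The number of records taking the value $a$ on a family $F$ is
\begin{equation}\label{eq:inv}
2^{-|F|}\Big(n+\sum_{\emptyset\ne S\subseteq F}\chi_S(a)\,T_S(D)\Big).
\end{equation}
Thus the Beta posterior updates carry the same information as $(n,T(D))$.

A BDe prior is specified by an equivalent sample size $s$ and a distribution $\mu$ on $\{-1,1\}^k$. Its Beta parameters are the family marginals of the table $s\mu$. The posterior parameters are then given by \eqref{eq:inv}, with $(n+s,\,T(D)+s\,\E_\mu\chi)$ in place of $(n,T(D))$. The possible values of $\E_\mu\chi$ form the \emph{marginal polytope} $P$. We write
\[
P=\conv\{\chi(x)\},\qquad K=\conv\{\pm\chi(x)\},\qquad N(z)=\inf\{s>0:z\in sP\}.
\]
If $\|z\|_1\le1$, then $1+\sum_Sz_S\chi_S$ is a density with respect to the uniform distribution, and its moment vector is $z$. Hence $N(z)\le\|z\|_1$. The gauge $N$ is sublinear but not symmetric, and $z\in sP$ exactly when $N(z)\le s$. If $N(z)<s$, then $\mu$ can be given full support, so that the prior is proper.

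\subsection{Differential Privacy and Stealth}

A mechanism with output $Y$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr_D[Y\in B]\le e^\epsilon\Pr_{D'}[Y\in B]+\delta$ for all events $B$ and all $D,D'$ that differ in one record \citep{DR}.

\begin{defn}
A mechanism is \emph{$s$-stealthy} if it outputs $Y=T(D)+Z$, where the law of $Z$ does not depend on $D$ and $\Pr[Z\in sP]\ge19/20$. Let $s^\star$ be the infimum of those $s$ for which an $s$-stealthy $(\epsilon,\delta)$-DP mechanism exists.
\end{defn}

As in \citet{ZRD}, we allow stealth to fail occasionally. This is unavoidable when $\delta=0$, since the noise must then be unbounded. In our units their increment is $4t(m+1)^2/\epsilon$, where $t$ controls the failure probability. (They also perturb the total count, which is public here.) Our lower bound applies to a much wider class.

\begin{defn}
A mechanism is \emph{$s$-faithful} if $\Pr_D[Y-T(D)\in sK]\ge19/20$ for every $D$.
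\end{defn}

In words, the output is usually the exact statistic of some table within $\ell_1$ distance $s$ of the true one. Every $s$-stealthy mechanism is $s$-faithful, and its privacy does not depend on $n\ge1$.

\subsection{Core Numbers}

Repeatedly delete a node that lies in the fewest remaining members of $H$, together with those members. Relabel the nodes $k,k-1,\dots,1$ in order of deletion, and define
\[
E_v=\{S\in H:\max S=v\},\qquad \kappa_v=\max_{w\ge v}|E_w|.
\]
The $\kappa_v$ are the hypergraph version of the core numbers of \citet{Seidman}. They satisfy $\kappa_1\ge\dots\ge\kappa_k\ge1$ and $|E_v|\le\min\{\kappa_v,v^{r-1}\}$. By construction,
\begin{equation}\label{eq:mindeg}
\text{every $u\in[w]$ lies in at least $|E_w|$ members of $H$ contained in $[w]$.}
\end{equation}
In particular, $v$ lies in at least $\kappa_v$ members of $H$, so $m\le\|\kappa\|_1\le rm$.

\section{Privacy by a Secret Prior}

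\begin{thm}\label{thm:main}
Let $0<\epsilon\le1$, $0\le\delta\le(\epsilon/(60k))^2$ and $h=\min\{k,\lfloor\ln(1/\delta)\rfloor\}$, with $h=k$ if $\delta=0$. Then
\[
\frac c\epsilon\bigg[\max_{v\le h}v\kappa_v+\Big(h\sum_{v>h}\kappa_v^2\Big)^{1/2}\bigg]
\;\le\; s^\star\;\le\;
\frac{C\sqrt{\ln k}}\epsilon\bigg[\sum_{v\le h}\kappa_v+\Big(h\sum_{v>h}\kappa_v^2\Big)^{1/2}\bigg].
\]
If $\delta=0$ and $\epsilon\le1/200$, then also $s^\star\ge m/(64\epsilon)$. Both lower bounds hold for the parameter $s$ of any $s$-faithful $(\epsilon,\delta)$-DP mechanism on datasets of size $n\ge Cm^2/\epsilon$.
\end{thm}

The two brackets differ by a factor of at most $1+\ln h$. This factor disappears in the two cases of most interest.

\begin{cor}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, $s^\star$ lies between $c$ and $C\sqrt{\ln k}$ times
\begin{enumerate}
\item $\|\kappa\|_2\sqrt{\ln(1/\delta)}/\epsilon$, if $\ln(1/\delta)\le k^{1/(2r)}$;
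\item $\|\kappa\|_1/\epsilon$, if $\delta=0$ and $\epsilon\le1/200$.
\end{enumerate}
\end{cor}

We describe the mechanism first and the lower bound second. Deferred proofs are in the Appendix.

\subsection{Core-Weighted Noise in the Fourier Domain}

Algorithm~\ref{alg:core} splits the nodes at an index $j$. Coefficients with $\max S>j$ receive Gaussian noise. The others depend on only $j$ bits of each record, and we protect them with pure privacy. For this we straighten the tails of the Gaussian, in the spirit of Huber's loss and of private Lipschitz extensions \citep{BCSZ}.

\begin{lemma}\label{lem:huber}
Let $\mathcal W$ be a finite symmetric subset of a Euclidean space, and let $g$ be standard Gaussian. Put $\omega=\E\max_{w\in\mathcal W}\langle g,w\rangle$ and $\rho=\max_{w\in\mathcal W}\|w\|_2$. Suppose that $b\ge1$ and $2\omega+b\rho\le\eta$. Then there is a density $f$, within total variation $e^{-b^2/2}$ of the law of $g$, such that $f(z+w)\le e^\eta f(z)$ for all $z$ and all $w\in\mathcal W$.
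\end{lemma}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE \textbf{Input} data $D$; hypergraph $H$; parameters $\epsilon,\delta$; failure probability $\beta\in(0,1)$; split $j\in\{0,\dots,k\}$, with $j=k$ if $\delta=0$
\STATE relabel the nodes and compute $\kappa$; set $b=\sqrt{2\ln(2/\beta)}$
\STATE set $\lambda=\epsilon^{-1}\big[36\,b\sum_{v\le j}\kappa_v+6\big(\ln(2/\delta)\sum_{v>j}\kappa_v^2\big)^{1/2}\big]$, omitting the second term if $j=k$
\STATE let $w(x)=\big(\lambda^{-1}\kappa_{\max S}^{1/2}\,\chi_S(x)\big)_{\max S\le j}$ and $\mathcal W=\{w(x)-w(x')\}$
\STATE draw $(\tilde g_S)_{\max S\le j}$ from the density of Lemma~\ref{lem:huber} with $\eta=\epsilon/2$
\STATE draw the remaining $\tilde g_S$ as independent standard Gaussians
\STATE set $Z_S=\lambda\,\kappa_{\max S}^{-1/2}\,\tilde g_S$ and $s=C\lambda\sqrt{\ln(k/\beta)}$
\STATE output the posterior parameters \eqref{eq:inv} computed from $(n+s,\,T(D)+Z)$
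\end{algorithmic}
\caption{Core-Weighted Fourier Mechanism}\label{alg:core}
\end{algorithm}

\paragraph{Privacy.}
After rescaling to unit noise, the block $E_v$ has $\ell_2$ sensitivity at most $2\kappa_v/\lambda$. This is how the norms of $\kappa$ arise.

\begin{prop}\label{prop:priv}
For $\epsilon\le1$, Algorithm~\ref{alg:core} is well defined and $(\epsilon,\delta)$-DP.
\end{prop}

\paragraph{Non-negativity.}
Earlier analyses make the particular table $s+\sum_SZ_S\chi_S$ non-negative. But any non-negative table with the same coefficients on $H$ will do, so the coefficients outside $H$ are ours to choose. The next theorem exploits this freedom.

\begin{thm}\label{thm:gauss}
Let $G_S=\kappa_{\max S}^{-1/2}\,g_S$ for independent standard Gaussians $(g_S)_{S\in H}$. Then $\E N(G)\le C\sqrt{\ln k}$. Moreover, $N(G)\le C\sqrt{\ln k}+2e^rb$ with probability at least $1-e^{-b^2/2}$, for every $b>0$.
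\end{thm}

The magnitudes of the $G_S$ alone cannot give this. If $H$ contains all pairs and $r=2$, then $\kappa_v=k$. A vector equal to $-k^{-1/2}$ on every pair has gauge at least $(k-1)/\sqrt k$, because $\E_\mu(\sum_ix_i)^2\ge0$. The proof must therefore use the random signs. It builds a Riesz product with roughly the right moments, and bounds the expected gauge of the error by a small multiple of $\E N(G)$ itself.

By Lemma~\ref{lem:huber}, $Z$ is within total variation $\beta/2$ of $\lambda G$. Hence $Z\in sP$ with probability at least $1-\beta$. Taking $j=h$ and $\beta=1/20$ proves the upper bound of Theorem~\ref{thm:main}. Taking $j=0$ and $j=k$ proves the two upper bounds of Corollary~\ref{cor:main}. For $j=0$ the noise is plain Gaussian and the running time is $O(nm)$. We make no efficiency claim for $j>0$.

\paragraph{Utility.}
When $Z\in sP$, each released family table is the true table plus a non-negative table of mass $s$. All families therefore have $\ell_1$ error $s$ simultaneously. The corresponding bound of \citet{ZRD} is of order $m^2/\epsilon$.

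\begin{rem}
The event $Z\in sP$ does not involve the data. Conditioning on it gives a mechanism that is \emph{always} an exact posterior, and is $(\epsilon,(\delta+e^\epsilon\beta)/(1-\beta))$-DP.
\end{rem}

\subsection{Lower Bound for Faithful Mechanisms}

For each $i\ge0$ with $2^i\le k$, let $w_i$ maximise $|E_w|$ over the nodes $w\in[2^i,2^{i+1})$, and put $a_i=|E_{w_i}|$. We feed the mechanism random records, each repeated about $\tau/\epsilon$ times. Privacy limits the information released about one record to $O(\tau)$. Faithfulness forces some information to be released at each scale $i$. These contributions concern disjoint sets of variables, so they add.

\begin{prop}\label{prop:lower}
Let $\epsilon,\delta,h$ be as in Theorem~\ref{thm:main}. Suppose that an $(\epsilon,\delta)$-DP mechanism on $n\ge Cm^2/\epsilon$ records is $s$-faithful, with $s\le m/\epsilon$. Then $\epsilon s\ge1$, and there is $C_1\ge2$, depending only on $r$, such that
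\begin{equation}\label{eq:star}
\sum_i w_i\min\Big\{1,\Big(\frac{a_i\tau}{\epsilon s}\Big)^2\Big\}\le C_1\tau
\qquad\text{for all }1\le\tau\le\max\{1,h/8\}.
\end{equation}
\end{prop}

The first lower bound of Theorem~\ref{thm:main} follows by varying $\tau$. The second is a packing argument.

\section{Worked Examples}

We work in the first case of Corollary~\ref{cor:main}, where only $\|\kappa\|_2$ needs to be computed.

\subsection{Na\"ive Bayes and Sparse Moral Graphs}

Suppose that every induced subgraph of the moral graph has a node of degree at most $\Delta$. Members of $H$ are cliques of the moral graph, so $\kappa_1\le2^\Delta$ and $\sqrt k\le\|\kappa\|_2\le2^\Delta\sqrt k$. This covers na\"ive Bayes, forests, and networks of bounded treewidth or bounded out-degree.

\subsection{Networks with Many Married Parents}

\begin{prop}
For fixed $d\ge1$, the largest value of $\|\kappa\|_2$ over networks with $k$ nodes and in-degree at most $d$ is $\Theta(k^{1-1/(2d)})$.
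\end{prop}
\begin{proof}
The set $[w]$ contains at most $w$ members of $H$ of size $d+1$, since each is the family of one of its nodes. It contains at most $w^d$ smaller members. By \eqref{eq:mindeg}, $w|E_w|\le r\min\{2w^d,2^rk\}$, so $\kappa_1\le Ck^{1-1/d}$. Hence $\|\kappa\|_2^2\le\kappa_1\|\kappa\|_1\le Ck^{2-1/d}$.

Conversely, take the largest $w$ with $w+\binom wd\le k$. Use $w$ roots, give every $d$ of them a common child, and leave any other nodes isolated. When the first root is deleted, it still lies in at least $\binom{w-1}{d-1}$ members of $H$. Every root has at least this core number, so $\|\kappa\|_2\ge cw^{d-1/2}$.
\end{proof}

For comparison, suppose that we asked only for pseudo-counts that are non-negative on each family and agree on overlaps. Equal Gaussian noise on all coefficients, padded by $2^r\max_S|Z_S|$, would then cost $O(\sqrt{k\ln k\ln(1/\delta)}/\epsilon)$ on every network. The dependence on the graph comes from requiring one coherent prior.

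\subsection{All Low-Order Marginals}

Let $H$ consist of all non-empty sets of size at most $r$. Then $\kappa_v=\Theta(k^{r-1})$ for all $v$, and $\|\kappa\|_2=\Theta(k^{r-1/2})$. In polynomial time, Algorithm~\ref{alg:core} releases marginals that with probability $19/20$ are exactly those of the data plus $O(k^{r-1/2}\sqrt{\ln k\ln(1/\delta)}/\epsilon)$ pseudo-counts. This is consistent with the hardness result of \citet{UV}, because the table itself is never output.

\section{Conclusions}

An exact posterior can be private if the prior is secret, and we have determined how strong that prior must be, up to logarithmic factors. Under pure privacy the answer depends only on the number of parameters. Under approximate privacy it depends on the graph, through the Euclidean norm of its core numbers.

Several matters remain open. We have not removed the factor $\sqrt{\ln k}$, nor the further factor $1+\ln h$ outside the ranges of Corollary~\ref{cor:main}. Our constants depend on the in-degree. Finally, our pseudo-counts are real numbers, as in \citet{ZRD}, and we do not know whether the same number of whole records would suffice.

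\appendix

\section{Proof of Theorem~\ref{thm:gauss}}

We use two tools. First, if $U$ and $V$ are centred Gaussian vectors with $\mathrm{Cov}(U)\preceq\mathrm{Cov}(V)$, then
\begin{equation}\label{eq:comp}
\E N(U)\le\E N(V).
\end{equation}
Indeed, $V$ is distributed as $U$ plus an independent centred vector, and $N$ is convex. The second tool is the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier, combined with decoupling.

\begin{lemma}[{\citealp[Theorems 2.1 and 2.4]{BLNH}}]\label{lem:nck}
Let $\mathcal A[a,b,i_1,\dots,i_\ell]$ be a real array, with all indices in $[m]$, that vanishes unless $i_1,\dots,i_\ell$ are distinct. Let $M[a,b]=\sum_i\mathcal A[a,b,i]\,g_{i_1}\cdots g_{i_\ell}$ for independent standard Gaussians $g_i$. For $R\subseteq[\ell]$, let $\mathcal A_R$ be the array viewed as a matrix with rows $(a,(i_j)_{j\in R})$ and columns $(b,(i_j)_{j\notin R})$. Then, in operator norm,
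\[
\E\|M\|\le C_\ell(\ln 2m)^{\ell/2}\max_R\|\mathcal A_R\|.
\]
\end{lemma}

Interpolating by a positive Riesz product and absorbing its higher-order terms is classical for Sidon sets; see \citet{Drury}. Here the absorption takes place in expectation, in the gauge $N$. Let $\Gamma=\E N(G)$, which is finite.

\paragraph{Step 1: selecting nodes.}
For $A\subseteq[k]$, let $H_A=\{S\in H:S\cap A=\{\max S\}\}$. Let $G^A$ equal $G$ on $H_A$ and zero elsewhere. The average of $G^A$ over all $A$ has coordinates $2^{-|S|}G_S$. By \eqref{eq:comp} and convexity, there is a deterministic set $A$ with
\begin{equation}\label{eq:select}
\E N(G^A)\ge2^{-r}\Gamma.
\end{equation}
Fix this set.

\paragraph{Step 2: a Riesz product.}
Let $t=c_0/\sqrt{\ln k}\le1$, where $c_0$ is a small constant to be chosen. For $v\in A$, put
\[
p_v(x)=\sum_{S\in E_v\cap H_A}G_S\,\chi_{S\setminus\{v\}}(x),
\qquad\text{and let}\qquad
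f(x)=\prod_{v\in A}\big(1+t\,x_vp_v(x)\big).
\]
The function $p_v$ involves only variables $x_u$ with $u\notin A$ and $u<v$. For fixed $x$, the $p_v(x)$ are independent centred Gaussians of variance at most $|E_v|/\kappa_v\le1$. With $\E_x$ denoting the uniform average, the moments of $f$ are
\begin{equation}\label{eq:F}
F_S=\E_x[f\chi_S]=t^{|S\cap A|}\,\E_x\Big[\chi_{S\setminus A}\prod_{v\in S\cap A}p_v\Big].
\end{equation}

Call $x$ \emph{bad} if $t|p_v(x)|>1$ for some $v\in A$. This depends only on the variables outside $A$. Replacing $f$ by $1$ at bad points therefore gives a probability density, whose moment vector $\tilde F$ lies in $P$. If $S\cap A=\emptyset$, then $F_S=\tilde F_S=0$. Otherwise, $\tilde F_S$ is given by \eqref{eq:F} with the bad points omitted. Each $x$ is bad with probability at most $2ke^{-1/(2t^2)}$, so Cauchy--Schwarz gives $\E|F_S-\tilde F_S|\le\sqrt{2k}\,e^{-1/(4t^2)}$. For small enough $c_0$,
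\[
\E N(F)\le1+\E\|F-\tilde F\|_1\le2.
\]

If $\max S\notin A$, then $F_S=0$, because $x_{\max S}$ occurs in $\chi_{S\setminus A}$ and in none of the $p_v$ in \eqref{eq:F}. If $S\in H_A$, then $F_S=tG_S$. Thus $F=tG^A+\sum_{q=2}^rt^qQ_q$, where $Q_q$ is supported on the sets with $\max S\in A$ and $|S\cap A|=q$, and is given there by the last expectation in \eqref{eq:F}. By sublinearity,
\begin{equation}\label{eq:self}
t\,\E N(G^A)\le2+\sum_{q=2}^rt^q\,\E N(-Q_q).
\end{equation}

\paragraph{Step 3: making the error conditionally Gaussian.}
Fix $q\ge2$. For $B\subseteq A$, let $Q^B$ be the restriction of $Q_q$ to the sets with $S\cap B=\{\max S\}$. The average of $Q^B$ over all $B\subseteq A$ is $2^{-q}Q_q$. Hence $\E N(-Q_q)\le2^q\,\E N(-Q^B)$ for some deterministic $B$.

Put $\ell=q-1$. Call $S\in H$ \emph{active} if $S\cap A=\{v_1<\dots<v_\ell<u\}$, where $u=\max S$, and $S\cap B=\{u\}$. Expanding the $p_v$ gives $Q^B=MG$, where
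\[
M[S,S_0]=\sum_{S_1,\dots,S_\ell}\mathcal A[S,S_0,S_1,\dots,S_\ell]\,g_{S_1}\cdots g_{S_\ell}.
\]
The entry of $\mathcal A$ is $\prod_{j=1}^\ell\kappa_{v_j}^{-1/2}$ if $S$ is active and
\begin{equation}\label{eq:supp}
S_0\in E_u\cap H_A,\qquad S_j\in E_{v_j}\cap H_A\ \ (1\le j\le\ell),\qquad S\triangle S_0\triangle S_1\triangle\cdots\triangle S_\ell=\emptyset.
\end{equation}
All other entries are zero.

The matrix $M$ depends only on the $g_S$ with $\max S\notin B$, and it acts only on the $G_S$ with $\max S\in B$. It is block diagonal with respect to the blocks $E_u$, and $\Sigma=\mathrm{Cov}(G)$ is scalar on each block. Given $M$, the vector $-Q^B$ is therefore centred Gaussian with covariance $M\Sigma M^\top\preceq\|M\|^2\Sigma$. By \eqref{eq:comp},
\begin{equation}\label{eq:Q}
\E N(-Q_q)\le2^q\,\Gamma\,\E\|M\|.
\end{equation}

\paragraph{Step 4: bounding $M$.}
We claim that $\|\mathcal A_R\|\le1$ for every $R\subseteq[\ell]$. Write each non-zero entry as $\sqrt{\phi\psi}$, where
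\[
\phi=\prod_{j\notin R}\kappa_{v_j}^{-1},\qquad\psi=\prod_{j\in R}\kappa_{v_j}^{-1}.
\]
By Cauchy--Schwarz, it suffices that $\phi$ sums to at most $1$ over the non-zero entries of each row, and $\psi$ to at most $1$ over those of each column. By \eqref{eq:supp}, any one of $S,S_0,\dots,S_\ell$ is determined by the others.

A row fixes $S$, and hence all the $v_j$. Each $S_j$ with $j\notin R$ has at most $\kappa_{v_j}$ values, and $S_0$ is then determined. So the row sum is at most $1$.

A column fixes $S_0$, and hence $u$. If $R=\emptyset$, it determines $S$, and the column sum is at most $1$. Otherwise pick $j_0\in R$. There are at most $\kappa_u$ choices of $S\in E_u$. Given $S$, each $S_j$ with $j\in R\setminus\{j_0\}$ has at most $\kappa_{v_j}$ values, and $S_{j_0}$ is then determined. Each $S$ thus contributes at most $1/\kappa_{v_{j_0}}$, which is at most $1/\kappa_u$ because $v_{j_0}<u$. This proves the claim.

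The sets $S_1,\dots,S_\ell$ in \eqref{eq:supp} are distinct, so Lemma~\ref{lem:nck} gives $\E\|M\|\le C(\ln k)^{(q-1)/2}$. Combining this with \eqref{eq:select}, \eqref{eq:self} and \eqref{eq:Q},
\[
2^{-r}t\,\Gamma\le2+Ct\,\Gamma\sum_{q=2}^rc_0^{\,q-1}.
\]
Here $C$ does not depend on $c_0$. For small enough $c_0$, the last term is at most $2^{-r-1}t\Gamma$. Hence $\Gamma\le2^{r+2}/t\le C\sqrt{\ln k}$.

\paragraph{Step 5: concentration.}
By duality, $N(z)$ is the maximum of $\langle a,z\rangle$ over those $a$ for which $f_a=\sum_Sa_S\chi_S\le1$ everywhere. Such an $f_a$ has mean zero, so $\E_x|f_a|\le2$. Functions of degree at most $r$ satisfy $(\E_xf^2)^{1/2}\le e^r\E_x|f|$ \citep[Theorem 9.22]{OD}, so $\|a\|_2\le2e^r$. Since $\kappa_v\ge1$, the map $g\mapsto N(G)$ is $2e^r$-Lipschitz. Gaussian concentration gives the tail bound.\qed

\section{Proofs for Privacy}

\subsection{Proof of Lemma~\ref{lem:huber}}

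Let $\mathcal C=\{a:\langle a,w\rangle\le\eta\text{ for all }w\in\mathcal W\}$, and put
\[
U(z)=\max_{a\in\mathcal C}\Big(\langle a,z\rangle-\tfrac12\|a\|_2^2\Big)=\tfrac12\|z\|_2^2-\tfrac12\operatorname{dist}(z,\mathcal C)^2.
\]
The first expression and the symmetry of $\mathcal W$ give $|U(z+w)-U(z)|\le\eta$. We take $f\propto e^{-U}$.

By Markov's inequality, $\mathcal C_0=\{a:\max_w\langle a,w\rangle\le2\omega\}$ has Gaussian measure at least $1/2$. Its $b$-neighbourhood lies in $\mathcal C$. Gaussian isoperimetry therefore gives $\Pr[\operatorname{dist}(g,\mathcal C)>y]\le e^{-(y+b)^2/2}$ for $y\ge0$. Consequently,
\[
\zeta:=\E\,e^{\operatorname{dist}(g,\mathcal C)^2/2}\le1+\int_0^\infty y\,e^{y^2/2}e^{-(y+b)^2/2}\,dy=1+b^{-2}e^{-b^2/2}.
\]
So $f$ is well defined, and it is at least $1/\zeta$ times the Gaussian density. The total variation distance is at most $1-1/\zeta\le e^{-b^2/2}$.\qed

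\subsection{Proof of Proposition~\ref{prop:priv}}

We first check the hypothesis of Lemma~\ref{lem:huber}. Put $\sigma=\lambda^{-1}\sum_{v\le j}\kappa_v$. Since $|E_v|\le\kappa_v$, we have $\rho\le2\sigma$.

Split $\langle g,w(x)\rangle$ according to the interval $[2^i,2^{i+1})$ that contains $\max S$. The $i$th part depends on fewer than $2^{i+1}$ bits of $x$, and has variance at most $2^i\kappa_{2^i}^2/\lambda^2$. By the usual bound on a maximum of Gaussians, its expected maximum over $x$ is at most
\[
\sqrt{2\cdot2^{i+1}\ln2}\cdot2^{i/2}\kappa_{2^i}/\lambda\le2^{i+1}\kappa_{2^i}/\lambda.
\]
Monotonicity gives $\sum_{2^i\le j}2^i\kappa_{2^i}\le2\sum_{v\le j}\kappa_v$. Hence $\omega=2\,\E\max_x\langle g,w(x)\rangle\le8\sigma$, and $2\omega+b\rho\le18b\sigma\le\epsilon/2$.

Now multiply coordinate $S$ of the output by $\kappa_{\max S}^{1/2}/\lambda$, so that the noise becomes $\tilde g$. Replacing a record shifts the coordinates with $\max S\le j$ by an element of $\mathcal W$, so they are $(\epsilon/2,0)$-DP. The other coordinates have $\ell_2$ sensitivity
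\[
\Delta\le\frac2\lambda\Big(\sum_{v>j}\kappa_v^2\Big)^{1/2}\le\frac{\epsilon}{3\sqrt{\ln(2/\delta)}}.
\]
Unit Gaussian noise is $(\eta,\delta)$-DP when $\Delta\sqrt{2\ln(1.25/\delta)}<\eta<1$ \citep[Theorem A.1]{DR}. This holds with $\eta=\epsilon/2$. Composition completes the proof.\qed

\section{Proofs for the Lower Bounds}

We use group privacy in the following form: on datasets that differ in $t$ records, the privacy inequality holds with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$. Repeating records to gain the dependence on $\delta$ follows \citet{SU}. For mutual information in privacy lower bounds, see \citet{BS}. Random matrices of monomials were used for this purpose by \citet{KRSU}.

\subsection{Proof of Proposition~\ref{prop:lower}}

Take two datasets that differ in $t=\lceil1/\epsilon\rceil$ records, and whose statistics $T_{\{1\}}$ differ by $2t$. If $s<t$, then the two sets $T(D)+sK$ are disjoint. Group privacy would give $19/20\le e^2/20+2e^2\delta/\epsilon$, which is false. Hence $\epsilon s\ge1$.

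\paragraph{The random dataset.}
Fix $\tau$, and from now on let
\[
t=\lceil\tau/\epsilon\rceil,\qquad q_i=\Big\lceil\max\Big\{32a_i,\ \frac{5120\,r\,s^2}{t^2a_i}\Big\}\Big\rceil,\qquad n_0=\max_iq_i.
\]
Let $X$ be a uniformly random sign matrix with rows $X^1,\dots,X^{n_0}\in\{-1,1\}^k$. The dataset holds $t$ copies of each row, and is filled up with fixed records. This is possible because $n_0t\le C(mt+s^2/t)\le Cm^2/\epsilon$. Let $Y$ be the output. Superscripts on $X$ select rows, with a minus sign for the complement, and subscripts select columns. Information is measured in nats.

\paragraph{Privacy limits the information in one row.}
We claim that, for every $j$,
\begin{equation}\label{eq:up}
I(X^j;Y\mid X^{-j})\le5\tau.
\end{equation}
We have $t\epsilon\le2\tau$, so $\delta':=te^{t\epsilon}\delta\le e^{4\tau}\delta/\epsilon$. If $\delta>0$, then $e^{4\tau}\le55\,\delta^{-1/2}$. In all cases, $k\delta'\le55k\sqrt\delta/\epsilon\le1$.

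Fix $X^{-j}$. Let $\nu_x$ be the law of $Y$ when $X^j=x$, and let $\bar\nu$ be the average of these laws. On the event $B=\{d\nu_x/d\bar\nu>2e^{2\tau}\}$, group privacy gives
\[
\nu_x(B)\le e^{2\tau}\bar\nu(B)+\delta'\le\tfrac12\nu_x(B)+\delta',
\]
so $\nu_x(B)\le2\delta'$. Since $d\nu_x/d\bar\nu\le2^k$, we obtain $\mathrm{KL}(\nu_x\|\bar\nu)\le2\tau+\ln2+2\delta'k\ln2\le5\tau$. Averaging proves \eqref{eq:up}.

\paragraph{Balanced blocks at each scale.}
Put $U_i=[w_{i-2}]$ and $V_i=[w_i]\setminus U_i$, where $w_{-1}=w_{-2}=0$. Then $|V_i|\ge w_i/2$. For each $u\in V_i$, use \eqref{eq:mindeg} to choose $a_i$ members of $H$ that contain $u$ and lie inside $[w_i]$. Order $[w_i]$ with $U_i$ first, followed by $V_i$ in a random order. Let $B_u$ consist of those sets chosen for $u$ in which $u$ comes last. Each chosen set qualifies with probability at least $1/r$. We can therefore fix an order for which
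\[
|B_u|\le a_i,\qquad m_i:=\sum_{u\in V_i}|B_u|\ge\frac{a_iw_i}{2r}.
\]

\paragraph{Faithfulness forces information at each scale.}
Suppose that $m_i\ge27$. We claim that every set $R$ of $q_i$ rows satisfies
\begin{equation}\label{eq:down}
I\big(X^R_{V_i};Y\mid X^R_{U_i},X^{-R}\big)\ge m_i/16.
\end{equation}
Fix $X^{-R}$ and write $q=q_i$. Consider the $m_i$ statistics $\Theta_S=\sum_{j\in R}\chi_S(X^j)$ for $S\in\bigcup_uB_u$. Subtract the known records' contribution from these coordinates of $Y$, and divide by $t$. Outside a failure event of probability at most $1/20$, the result is $\Theta+(s/t)z$. Here $z$ lies in the convex hull of a fixed set of at most $2^{w_i+1}$ sign vectors in $\R^{m_i}$.

We now use Maurey's sampling argument. Let $p=\lfloor m_i/(80w_i)\rfloor$ and $p'=\max\{p,1\}$, so that $p'\ge a_i/(320r)$. If $p\ge1$, sample $p$ of the sign vectors independently with mean $z$. Their average has expected squared distance at most $m_i/p$ from $z$, so some such average is this close. If $p=0$, then the origin is within squared distance $m_i$.

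Let $J$ name the approximating point, or take a special value on failure. It has at most $2^{(w_i+1)p}+1$ values, so its entropy is at most $2pw_i+1\le m_i/40+1$. Outside failure, $(Y,J)$ determines an estimate $\hat\Theta$ with
\begin{equation}\label{eq:est}
\|\hat\Theta-\Theta\|_2^2\le\frac{s^2m_i}{t^2p'}\le\frac{q\,m_i}{16}.
\end{equation}

For $u\in V_i$, let $\xi_u\in\{-1,1\}^q$ be column $u$ of $X^R$, and put $\ell_u=|B_u|$. The block of $\Theta$ indexed by $B_u$ is $\Theta_u=A_u\xi_u$, where $A_u[S,j]=\chi_{S\setminus\{u\}}(X^j)$ depends only on earlier columns. Distinct characters are orthonormal, so $\E\|A_uA_u^\top/q-\mathrm{Id}\|_F^2\le\ell_u^2/q$. Let $\Pi_u$ project onto the eigenvectors of $A_u^\top A_u$ with eigenvalue at least $q/2$. Since $q\ge32a_i$,
\[
\E\|\Pi_u\xi_u\|_2^2=\E\operatorname{rank}\Pi_u\ge\ell_u-4\ell_u^2/q\ge\tfrac78\ell_u.
\]
Also $\E\|\Pi_u\xi_u\|_2^4\le\ell_u^2+2\ell_u\le3\ell_u^2$.

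Let $\bar\xi_u$ be the conditional mean of $\xi_u$ given $Y$, $J$ and the earlier columns. Then $\Pi_u\bar\xi_u$ is the best mean-square estimate of $\Pi_u\xi_u$ from these variables. Compare it with the estimate that equals zero on failure and $\Pi_uA_u^+\hat\Theta_u$ otherwise, where $A_u^+$ is the pseudo-inverse. We have $\Pi_uA_u^+\Theta_u=\Pi_u\xi_u$ and $\|\Pi_uA_u^+\|^2\le2/q$. By Cauchy--Schwarz, failure contributes at most $\sqrt{3/20}\,\ell_u\le\ell_u/2$. Hence
\[
\E\|\Pi_u(\xi_u-\bar\xi_u)\|_2^2\le\frac{\ell_u}2+\frac2q\,\E\big[\|\hat\Theta_u-\Theta_u\|_2^2;\ \text{no failure}\big].
\]
Summing over $u$, and using orthogonality and \eqref{eq:est},
\[
\sum_u\E\|\bar\xi_u\|_2^2\ge\sum_u\E\|\Pi_u\bar\xi_u\|_2^2\ge\Big(\frac78-\frac12-\frac18\Big)m_i=\frac{m_i}4.
\]

A law on $\{-1,1\}^q$ with mean $\bar\xi$ has divergence at least $\|\bar\xi\|_2^2/2$ from the uniform law, by subadditivity of entropy and Pinsker's inequality. The chain rule over $u$ therefore gives $I(X^R_{V_i};Y,J\mid X^R_{U_i})\ge m_i/8$. Removing $J$ costs at most its entropy, which leaves $m_i/10-1\ge m_i/16$. This proves \eqref{eq:down}.

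\paragraph{Adding the scales.}
Let $\iota_{ij}=I(X^j_{V_i};Y\mid X^j_{U_i},X^{-j})$. Expand the left side of \eqref{eq:down} by the chain rule over $j\in R$. The term for row $j$ conditions on part of $(X^j_{U_i},X^{-j})$, and $X^j_{V_i}$ is independent of this whole collection. So that term is at most $\iota_{ij}$. Averaging over $R$ gives
\[
\frac1{n_0}\sum_j\iota_{ij}\ge\frac{m_i}{16q_i}\ge c\,w_i\min\Big\{1,\frac{a_i^2t^2}{s^2}\Big\}\qquad\text{whenever }m_i\ge27.
\]
The set $U_i$ is the disjoint union of $V_{i-2},V_{i-4},\dots$. By the chain rule and \eqref{eq:up}, the sum of $\iota_{ij}$ over even $i$ is at most $5\tau$, and so is the sum over odd $i$. Finally, scales with $m_i<27$ have $w_i<54r$, so together they contribute at most $C$ to \eqref{eq:star}. Since $t\ge\tau/\epsilon$ and $\tau\ge1$, the proposition follows.\qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

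The bracket in the lower bound is at most $2\|\kappa\|_1\le2rm$. For both lower bounds we may therefore assume that $s\le m/\epsilon$. For $v\le h$, put
\[
\Phi_v=\sum_{i\ge\lfloor\log_2v\rfloor}w_ia_i^2.
\]
We show that $v\Phi_v\le C(\epsilon s)^2$.

If $v\ge4C_1$, apply \eqref{eq:star} with $\tau=v/(4C_1)$. Every scale in $\Phi_v$ has $w_i>v/2>C_1\tau$, so its minimum in \eqref{eq:star} is not $1$. Thus $\Phi_v\le C_1(\epsilon s)^2/\tau$, as required.

If $v<4C_1$, take $\tau=1$. In the same way, the scales with $w_i>C_1$ contribute at most $C_1(\epsilon s)^2$ to $\Phi_v$. The other scales contribute at most $C\le C(\epsilon s)^2$, because $a_i\le w_i^{r-1}$.

For $u\in[2^l,2^{l+1})$ we have $\kappa_u^2\le\sum_{i\ge l}a_i^2$. It follows that $v\kappa_v^2\le2\Phi_v$ and $\sum_{u\ge v}\kappa_u^2\le2\Phi_v$. Hence $v\kappa_v\le C\epsilon s$ for all $v\le h$, and $h\sum_{u>h}\kappa_u^2\le C(\epsilon s)^2$. This is the first lower bound.

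For $\delta=0$ we use the packing method of \citet{HT}. Let $\varrho=2s+2m+3$ and $n'=\lceil16\varrho\rceil\le n$. Since $K\subseteq P-P$, the Rogers--Shephard inequality gives $\operatorname{vol}K\le4^m\operatorname{vol}P$. A maximal subset of $n'P$ that is $\varrho$-separated in the norm with unit ball $K$ therefore has at least $(n'/(4\varrho))^m\ge4^m$ points.

By Carath\'eodory's theorem, each point is a non-negative combination of at most $m+1$ vectors $\chi(x)$, with total weight $n'$. Rounding the weights to integers with the same total moves the point by at most $m+1$. After padding with common records, we have $4^m$ datasets that differ in at most $n'$ records, and whose sets $T(D)+sK$ are disjoint. Group privacy gives $\frac{19}{20}4^me^{-\epsilon n'}\le1$. Thus $m\le\epsilon n'\le\epsilon(32s+81m)$, and $s\ge m/(64\epsilon)$ when $\epsilon\le1/200$.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

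Only the lower bounds remain. The second follows from $\|\kappa\|_1\le rm$. For the first, we have $h=\lfloor\ln(1/\delta)\rfloor\le k^{1/(2r)}$. Each $v\le h$ satisfies $\kappa_v\le\max\{\kappa_{2h},(2h)^{r-1}\}$, where $\kappa_{2h}=0$ if $2h>k$. Hence
\[
\sum_{v\le h}\kappa_v^2\le\sum_{v>h}\kappa_v^2+4^rk.
\]
Also $\sum_{v>h}\kappa_v^2\ge k-\sqrt k\ge k/4$. Therefore $\sum_{v>h}\kappa_v^2\ge c\|\kappa\|_2^2$, and Theorem~\ref{thm:main} applies.\qed

\end{document}
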